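# Random Feature PCA Monitors Smooth Nonlinear Processes with a Nearly Optimal Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear process monitoring often relies on the residual, or $Q$ statistic, of kernel principal component analysis, with random features replacing the kernel to save computation. This replacement is usually justified by a kernel approximation error of order $m^{-1/2}$ for $m$ features, which does not say which faults are detected. We answer that question for independent observations lying, up to bounded noise, on a closed $d$-dimensional manifold of smoothness $\beta\ge2$, with density bounded above and below. For a suitable kernel width and eigenvalue cut-off, the $Q$ statistic of ordinary Gaussian random Fourier features approximates an explicit function of the distance to the manifold. Consequently, if $r$ is small and exceeds the noise level by a polylogarithmic factor, then $r^{-d/\beta}$ features and samples, up to polylogarithmic factors, detect any given fault at distance $r$ with high probability. Polylogarithmically many suffice for analytic manifolds. These bounds do not depend on the number of sensors. For finite $\beta$, the sample size is nearly optimal among all monitors. The number of features is nearly optimal among residual charts that use process-independent features and exceed their limit by a factor of four at faults.

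## 1. Introduction

The sensors of a normally operating plant are tied together by physical laws, so their readings lie near a low-dimensional curved set. A fault moves the readings off this set. Kernel principal component analysis (PCA) was brought to this problem in [2], and its reconstruction error was studied as a novelty score in [3].

The cost of the kernel matrix has motivated explicit feature maps. Random Fourier features were introduced in [4] and combined with PCA in [5]. Chen and Jiang [1] use sparse Bernoulli frequencies and monitor the $Q$ statistic. In their simulations, 150 features perform about as well as kernel PCA on roughly 1000 samples. Their theory concerns the approximation of the kernel matrix, and it leaves open how small a fault can be detected with $m$ features.

Existing results do not settle this.

- The bounds in [6, 7] control the average reconstruction error of normal data.
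- The support estimators of [8] require a separating kernel, and the Gaussian kernel does not separate general sets. The related Christoffel function estimator has rates that depend on the ambient dimension [9].
- At a cut-off $\lambda$ of the normalized kernel matrix, spectral approximation by plain Fourier features takes about $1/\lambda$ features, and this order is necessary on some data sets [10]. Faster rates are known for adapted frequency distributions [10, 11, 12].
- Kernel distances on a manifold can be preserved with a feature count governed by the intrinsic dimension, at the Monte Carlo rate [13].

The closest statistical result is that of Aamari and Levrard [14]. They estimate a $C^\beta$ manifold at the nearly minimax rate $(\log n/n)^{\beta/d}$ by nonconvex local polynomial fitting. The exponent $\beta/d$ in the sample size is therefore known.

In this paper, we show that PCA on ordinary random Fourier features attains this exponent in both the number of samples and the number of features. All positive results assume Definition 1 and the stated tuning. The main contributions are as follows:

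- We identify what the $Q$ statistic measures. With kernel width $h$, it is close to $1-\exp\{-\operatorname{dist}(x,M)^2/h^2\}$, where $M$ is the manifold of normal states (Theorem 1).
- For small $r$ that exceeds the noise level by a polylogarithmic factor, about $r^{-d/\beta}$ features and samples detect a given fault at distance $r$, in any ambient dimension (Theorem 2). At our tuning, the spectral approximation bound would require about $r^{-2+2/\beta}$ times as many features.
- For finite $\beta$, both counts are optimal up to polylogarithmic factors. The lower bound on features applies to process-independent features and detection with a margin (Theorem 3).
- Nearest-neighbour, kernel density and one-class support vector monitors need order $r^{-d/2}$ samples on a sphere, where polylogarithmically many suffice for the $Q$ statistic. Random Bernoulli features miss some arbitrarily large faults (Theorem 4).

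Section 2 presents the model and analyses the $Q$ statistic. Section 3 treats monitoring and its limits, and Section 4 concludes. All proofs are in the supplementary materials at the end.

## 2. Nonlinear PCA Based on Random Features

### 2.1. Random Feature PCA

Let $k(x,y)=\exp\{-|x-y|^2/(2h^2)\}$ on $\mathbb R^D$, where $|\cdot|$ is the Euclidean norm. Draw $w_j\sim N(0,I_D)$ and $u_j\sim U(0,2\pi)$, independently of each other and of the data, and put
$$Z(x)=\sqrt{2/m}\,\big(\cos(w_j\cdot x/h+u_j)\big)_{j=1}^m .$$
For training data $x_1,\dots,x_n$, let
$$\bar Z=\frac1n\sum_iZ(x_i),\qquad \hat C=\frac1n\sum_i(Z(x_i)-\bar Z)(Z(x_i)-\bar Z)^\top .$$
Let $P$ project onto the eigenvectors of $\hat C$ with eigenvalue greater than $\lambda$. The monitoring statistic is
$$Q(x)=|(I-P)(Z(x)-\bar Z)|^2. \tag{1}$$
We allow $m=\infty$, meaning that averages over $j$ become expectations. This case is exact kernel PCA.

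### 2.2. Smooth Nonlinear Processes

**Definition 1.** Let $d\ge1$, $2\le\beta\le\infty$, $L\ge1$ and $\sigma\ge0$. A process belongs to $\mathcal P(d,\beta,L,\sigma)$ if its observations are independent copies of $x^0+e$, where $|e|\le\sigma$ and $x^0$ has a law $\mu$ on a compact set $M\subset\mathbb R^D$ with the following property. For each $y\in M$ there are a $d$-dimensional subspace $T_y$ and continuous maps $G_y,H_y:\{s\in T_y:|s|\le1/L\}\to T_y^\perp$ such that:

- (a) The graph $\{y+s+G_y(s)\}$ lies in $M$ and contains $M\cap B(y,1/L)$.
- (b) $H_y$ extends holomorphically to the complex ball $|s|<1/L$, where $|H_y(s)|\le L|s|^2$. For real $s$, $|G_y(s)-H_y(s)|\le L|s|^\beta$. For $\beta=\infty$ this means $G_y=H_y$.
- (c) The $\mu$-measure of the graph over a Borel set $E$ lies between $\operatorname{vol}(E)/L$ and $L\operatorname{vol}(E)$.

A compact $C^\beta$ manifold without boundary, carrying a density bounded above and below, satisfies these conditions for some $L$, with $H_y$ a Taylor polynomial. The case $\beta=\infty$ is that of real analytic manifolds, and there we set $h^\beta=0$ and $1/\beta=0$. The noise may depend on $x^0$ and need not be centred.

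### 2.3. Theoretical Justification

Let $C$ be a sufficiently large constant depending only on $d,\beta,L$. We consider parameters $0<\delta\le h$ and $\Lambda\ge\max\{C,\log(n/\delta)\}$ with
$$h\le\Lambda^{-C},\qquad \min(n,m)\ge\Lambda^Ch^{-d},\qquad \delta\ge\Lambda^C(\sigma+h^\beta),\qquad \lambda=\delta^2h^{d-2}. \tag{2}$$
Here $m$ may be far smaller than $1/\lambda$, so the usual kernel approximation bounds do not apply. We use a one-sided comparison with a slightly reweighted kernel. Put
$$\phi_w=n^{-1/2}\big(e^{iw\cdot x_l/h}\big)_{l=1}^n,\qquad \hat K=\tfrac1n\big[Z(x_l)^\top Z(x_{l'})\big]_{l,l'} .$$

**Lemma 1 (One-sided kernel approximation).** Assume Definition 1 and (2), and let $w\sim N(0,I_D)$. There is an even function $\chi_0:\mathbb R^D\to(0,1]$ such that $\log\chi_0$ is $\Lambda^2$-Lipschitz, $\mathbb P\{\chi_0(w)<1\}\le\Lambda^{-10}$, and the following holds. Put $\chi=\chi_0+\lambda$ and $K_\chi=\mathbb E[\chi(w)\phi_w\phi_w^*]$. Given the data, with probability at least $1-e^{-2\Lambda}$,
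$$\hat K+\lambda I\succeq\tfrac16(K_\chi+\lambda I).$$

Reweighting to cap leverage scores is an idea of Cohen et al. [15]. The additional property here is that the weight varies slowly, uniformly in $D$. It can therefore be smoothed to give a kernel that is localized in space. The weight is used only in the analysis.

**Theorem 1.** Assume Definition 1 and (2), and put $Q_*(x)=1-\exp\{-\operatorname{dist}(x,M)^2/h^2\}$. For each fixed $x\in\mathbb R^D$, with probability at least $1-e^{-\Lambda}$,
$$\Big|\sqrt{Q(x)}-\sqrt{Q_*(x)}\Big|\le\frac{\sqrt{Q_*(x)}}{\Lambda}+\Lambda^C\,\frac{\delta}{h}.$$
For $m=\infty$, the bound holds for all $x$ simultaneously with this probability.

Thus, near $M$, the quantity $h\sqrt{Q(x)}$ estimates $\operatorname{dist}(x,M)$. A useful bound for all $x$ simultaneously is impossible when $m<D$, since the features are then constant along some line.

## 3. Nonlinear Process Monitoring

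### 3.1. Static Process Monitoring

**Definition 2.** A monitor has *resolution* $r$ on a class if, for every process in the class, its false alarm probability is at most $0.1$ and every fixed $x$ with $\operatorname{dist}(x,M)\ge r$ raises an alarm with probability at least $0.9$. A chart with statistic $Q$ and limit $Q_{UCL}\ge0$ has resolution $r$ *with margin* if each such $x$ also satisfies $Q(x)>4Q_{UCL}$ with probability at least $0.9$.

**Algorithm 1.** The inputs are $2n$ normal observations and a level $\alpha\in[1/(n+1),1)$.

1. *Modeling.* Build (1) from the first $n$ observations.
2. *Calibration.* Let $Q_{UCL}$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value of $Q$ on the other $n$.
3. *Online monitoring.* Raise an alarm when $Q(x_{new})>Q_{UCL}$.

**Theorem 2.** There is $C_1=C_1(d,\beta,L)$ with the following property. Let $n\ge10$, $0<r<1$ and $\Lambda=3\log(n/r)$, and suppose that
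$$\Lambda^{C_1}\sigma\le r\le\Lambda^{-C_1},\qquad \min(n,m)\ge\Lambda^{C_1}r^{-d/\beta}.$$
Choose $\delta=r\Lambda^{-C-1}$, $h=\Lambda^{-C}\delta^{1/\beta}$ and $\lambda=\delta^2h^{d-2}$. For every process in $\mathcal P(d,\beta,L,\sigma)$, Algorithm 1 has false alarm probability at most $\alpha$. Every fixed $x$ with $\operatorname{dist}(x,M)\ge r$ satisfies $Q(x)>4Q_{UCL}$ with probability at least $1-1/n$.

With $\alpha=0.1$, the chart therefore has resolution $r$ with margin. For analytic processes, the required numbers of features and samples are powers of $\log(n/r)$.

### 3.2. Limits of Process Monitoring

**Theorem 3.** Let $2\le\beta<\infty$ and $D\ge d+1$. There are $L_0,r_0,c>0$, depending only on $d$ and $\beta$, such that the following holds on $\mathcal P(d,\beta,L,\sigma)$ for $L\ge L_0$ and $r\le r_0$.

1. Any monitor with resolution $r$ built from $n$ normal observations satisfies $r>\sigma$ and $n\ge cr^{-d/\beta}$.
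2. Let $Z:\mathbb R^D\to\mathbb R^m$ be any measurable random map whose law does not depend on the process. Let $Q(x)=|VZ(x)+b|^2$, where $V$, $b$ and $Q_{UCL}$ may depend on $Z$, on the training data and on the process itself. If this chart has resolution $r$ with margin, then $m\ge cr^{-d/\beta}$.

### 3.3. Comparison with Other Monitors

Call a monitor *distance-monotone* if, whenever it accepts $x$, it accepts every point at least as close as $x$ to each training observation. Thresholded nearest-neighbour distances are distance-monotone. So are all rules that accept when $\sum_ia_ik(x,x_i)$, with $a_i\ge0$, reaches a threshold. These include Gaussian kernel density monitors and one-class support vector machines [16].

The random Bernoulli features of [1] replace $w_j$ by $(B_j-p\mathbf 1)/\sqrt{p(1-p)}$, where $B_j\in\{0,1\}^D$.

**Theorem 4.**

1. For the uniform noise-free process on the unit sphere $S^d$, a distance-monotone monitor with resolution $r<1$ needs $n\ge c_dr^{-d/2}$ training observations.
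2. Let $D\ge2$. For every $p$, $h$, $m$ and $n$, random Bernoulli features satisfy $Q(x+lt)=Q(x)$ for all $x$ and all integers $l$, where $t=2\pi h\sqrt{p(1-p)}\,(1,-1,0,\dots,0)^\top$. For fixed $p$ and $h$, their chart has no finite resolution.

The sphere is analytic, so Theorem 2 gives resolution $\exp(-n^c)$ there when $n$ is large and $m\ge n$. Distance-monotone monitors cannot go below order $n^{-2/d}$.

Part 2 comes from two distinct points having identical Bernoulli features. The kernel error bound in [1, Theorem 1], which tends to zero as $m\to\infty$, therefore cannot hold for every data set.

### 3.4. Computational Complexity Analysis

Modeling and calibration take $O(nmD+nm^2+m^3)$ operations, and each online observation takes $O(mD+m^2)$. Theorem 2 allows $m=\lceil\Lambda^{C_1}r^{-d/\beta}\rceil$. For an analytic process, the online cost is then $D$ times a power of $\log(n/r)$.

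## 4. Conclusion

For smooth processes and suitable tuning, the residual of random feature PCA measures the distance to the normal operating manifold. The number of features needed is determined, up to polylogarithmic factors, by the dimension and smoothness of that manifold.

The logarithmic exponents are large and have not been optimized, so the results describe scaling and do not prescribe constants for practice. The tuning uses $d$, $\beta$ and $L$. We have not treated manifolds with boundary, serial dependence, or gains from averaging centred noise. Positive guarantees of this kind for sparse frequencies are also outside the present results.

## Supplementary Materials

### S.1. Conventions and Preliminary Facts

In S.1–S.4 we divide all lengths by $h$, so that the kernel is $e^{-|x-y|^2/2}$. Put
$$\varepsilon=\delta/h,\qquad \varepsilon_0=(\sigma+h^\beta)/h,\qquad R=\Lambda^6,\qquad R_1=\Lambda^8,\qquad \kappa=\lceil\Lambda^2\rceil .$$
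Then $\lambda=\varepsilon^2h^d\in[e^{-2\Lambda},1]$, and $n$, $h^{-d}$ and $\varepsilon^{-1}$ are at most $e^\Lambda$.

Constants $c$ and $O(\cdot)$ depend only on $d,\beta,L$, and never on $C$ or $D$. We write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$. A quantity is *moderate* if its modulus is at most $e^{O(\Lambda)}$, and *negligible* if it is $O(e^{-c\Lambda^2})$. The constant $C$ is chosen last. By (2), each of $h$, $\varepsilon_0/\varepsilon$, $(nh^d)^{-1}$ and $(mh^d)^{-1}$ is then smaller than any fixed power of $1/\Lambda$ that we need.

Let $\gamma$ be the standard Gaussian density and $\Pi_y$ the projection onto $T_y$. Dot products are extended bilinearly to complex vectors.

**Concentration.** We use the following facts about the average $\bar X$ of $m$ independent copies of $X$.

- **(T1)** [17] Let $X$ be a positive semidefinite $n\times n$ matrix with $\|X\|\le B$, where $B\ge1$. If $\mathbb EX\preceq I$, then $\|\bar X-\mathbb EX\|\le1/2$ except with probability $2ne^{-cm/B}$. If $\mathbb EX\succeq aI$, then $\bar X\succeq aI/2$ except with probability $ne^{-ma/(8B)}$.
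- **(T2)** [18, 19] Let $X$ be a Hilbert space vector of norm at most $B$, or a real variable of subexponential norm at most $B$. If $m\ge\Lambda$, then $\|\bar X-\mathbb EX\|=O(B\sqrt{\Lambda/m})$ except with probability $e^{-2\Lambda}$.

**Geometry.** Definition 1 has three consequences.

**(G1)** Since $|G_y(s)|\le2|s|$, conditions (a) and (c) give $\mu(B(y,\rho))\asymp(\rho h)^d$ for $\rho\le1/(Lh)$. Hence, for $1\le\rho\le\rho'\lesssim1$, a $\rho$-separated subset of $M$ has $O((\rho h)^{-d})$ points. At most $O((\rho'/\rho)^d)$ of them lie in any ball of radius $\rho'$.

**(G2)** By Cauchy's estimates, $H_y(s)=\sum_{|\mathbf j|\ge2}H_{\mathbf j}s^{\mathbf j}$ with real vectors satisfying $|H_{\mathbf j}|\le(O(h))^{|\mathbf j|-1}$. For complex $|s|\lesssim1$, therefore, $|H_y(s)|\lesssim h$ and $H_y$ is 1-Lipschitz. The variable $\sum_{\mathbf j}|w\cdot H_{\mathbf j}|(8R)^{|\mathbf j|}$ has sub-Gaussian norm $\lesssim h$. Except with negligible probability, it follows that
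$$|w\cdot H_y(s)|\le1\quad\text{for all complex }|s|\le8R. \tag{3}$$

**(G3)** If $|x_i-y|\le R_1$ and $s=\Pi_y(x_i-y)$, then
$$x_i=y+s+H_y(s)+\Delta,\qquad \Delta\in T_y^\perp,\qquad |\Delta|\lesssim\varepsilon_0. \tag{4}$$
Indeed, $x_i^0=y+s'+G_y(s')$ with $|s-s'|\le\sigma/h$, and we apply (b) and (G2).

**Localization.** Call an entire function $U$ *tame* if
$$|U(w+iv)|\le\exp\{O(\Lambda)+O(R^2)|v|^2\}\quad\text{for real }w,v.$$
Products of boundedly many tame functions are tame, and so is $\overline{U(\bar w)}$. Shifting the contour of integration by $v=ct/R^2$ gives
$$\big|\mathbb E[U(w)e^{iw\cdot t}]\big|\le\exp\{O(\Lambda)-c|t|^2/R^2\}, \tag{5}$$
because $|\gamma(w+iv)|=e^{|v|^2/2}\gamma(w)$. This bound is negligible for $|t|\ge R_1$.

Define $Sf(w)=\mathbb Ef(w+\Lambda^{-4}w')$, where $w'$ is an independent standard Gaussian vector. For bounded $f$, the function $Sf$ is entire and
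$$|Sf(w+iv)|\le e^{\Lambda^8|v|^2/2}\,S|f|(w). \tag{6}$$
In particular, $Sf$ is tame whenever $\sup|f|$ is moderate.

### S.2. Proof of Lemma 1

Take a maximal $R$-separated set $y_1,\dots,y_N$ in $M$. By (G1), $N\le h^{-d}$. Write $T_b,\Pi_b,H_b$ for the objects at $y_b$, and put
$$|w|_*=\max_b|\Pi_bw|,\qquad R_0=5\sqrt\Lambda .$$
The seminorm $|w|_*$ is 1-Lipschitz, has Gaussian mean $O(\sqrt\Lambda)$, and exceeds $R_0$ with probability at most $e^{-11\Lambda}$.

Call $f>0$ *slow* if $\log f$ is $\Lambda^2$-Lipschitz for $|\cdot|_*$. By Gaussian concentration, $\mathbb E\exp(\pm\Lambda^{-2}|w'|_*)\in[1/2,2]$. Hence
$$f/2\le Sf\le2f\quad\text{for slow }f. \tag{7}$$

**Step 1: the weight.** Let $A=\Lambda^{d+12}h^{-d}$ and $\Gamma(\omega)=\exp\{\min(|\omega|,R_0)^2/2\}$. Consider the even, slow functions $\chi_0\le1$ with bounded logarithm. They form a complete metric space under $\sup|\log\chi_0-\log\chi_0'|$. For such a function put $\chi=\chi_0+\lambda$ and
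$$\bar\chi_b(\omega)=\mathbb E[\chi(w)\mid\Pi_bw=\omega],\qquad \ell(w)=\sum_b\frac{\Gamma(\Pi_bw)}{\bar\chi_b(\Pi_bw)} .$$
The function $\ell$ is even, moderate and at least $1/2$. Since $|\omega|_*\le|\omega|$, the function $\log\bar\chi_b$ is $\Lambda^2$-Lipschitz on $T_b$. Thus $\log\ell$ is $(\Lambda^2+R_0)$-Lipschitz for $|\cdot|_*$.

As $(1-1/\Lambda)(\Lambda^2+R_0)\le\Lambda^2$, the map
$$\chi_0\longmapsto\min\{1,(A/\ell)^{1-1/\Lambda}\}$$
preserves our space. It contracts distances by the factor $1-1/\Lambda$. Let $\chi_0$ be its fixed point. Since $\ell^{1/\Lambda}=O(1)$,
$$\min(\ell,A)\le\chi_0\ell\le O(A). \tag{8}$$

Conditioning on $\Pi_bw$ gives $\mathbb E[\chi\ell]=\sum_b\mathbb E\Gamma(\Pi_bw)=O(NR_0^d)$. By (8) and Markov's inequality, $\mathbb P\{\ell>A/2\}=O(\Lambda^{-12})$. Now $\chi_0<1$ only where $\ell>A$. Moreover, $\ell(w+\Lambda^{-4}w')\le2\ell(w)$ except with negligible probability. Therefore
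$$\mathbb P\{\chi_0(w)<1\}\le\Lambda^{-10},\qquad \mathbb P\{\chi_0(w+\Lambda^{-4}w')<1\}\le\Lambda^{-10}. \tag{9}$$

**Step 2: a leverage bound.** Fix the data and write $\|v\|_\chi^2=v^*(K_\chi+\lambda I)^{-1}v$. The matrix $K_\chi$ is real because $\chi$ is even. Call $w$ *typical* if:

- $|w|_*\le R_0$;
- (3) holds at every $y_b$;
- $|w\cdot\Delta|\le\Lambda|\Delta|$ for every remainder in (4) with $y\in\{y_1,\dots,y_N\}$.

The typical set is symmetric, and its complement has probability at most $e^{-10\Lambda}$. We claim that
$$\|\phi_w\|_\chi^2\lesssim\ell(w)+h^{-d}\quad\text{for typical }w. \tag{10}$$

As in [10, 11], we bound the leverage by representing one plane wave as a combination of others. Cauchy–Schwarz gives $\|\mathbb E[F(w')\phi_{w'}]\|_\chi^2\le\mathbb E[|F|^2/\chi]$. Also $\|v\|_\chi^2\le|v|^2/\lambda$, and $\varepsilon^2/\lambda=h^{-d}$. It therefore suffices to find $F$ with
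$$\max_i\big|\mathbb E[F(w')e^{iw'\cdot x_i}]-e^{iw\cdot x_i}\big|\le\varepsilon,\qquad \mathbb E[|F|^2/\chi]\lesssim\ell(w). \tag{11}$$

*A partition of unity.* Fix $\zeta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,2]$ and to 0 on $[3,\infty)$, with $|\zeta^{(j)}|\le O(1)^{j+1}(j!)^2$. Such Gevrey bounds are preserved under products and under composition with real functions having bounded holomorphic extensions to a fixed neighbourhood [20, Chapter 1]. Put
$$\zeta_b(x)=\zeta(|x-y_b|^2/R^2),\qquad \varphi_b=\zeta_b\prod_{b'<b}(1-\zeta_{b'}).$$
Each $x_i$ is within $R+1$ of a centre, so $\sum_b\varphi_b(x_i)=1$. The function $\varphi_b$ is supported in $B(y_b,\sqrt3R)$. Only the $O(1)$ factors with $|y_{b'}-y_b|\le4R$ affect it, so it is $O(1/R)$-Lipschitz.

*The normal part.* Fix $b$, and let $\omega=\Pi_bw$. For $v$ standard Gaussian in $T_b^\perp$, define
$$\pi(v)=\frac{S\chi(\omega+v)}{\mathbb E_vS\chi(\omega+v)},\qquad \hat\pi(t)=\mathbb E_v[\pi(v)e^{iv\cdot t}] .$$
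The density $\pi$ is tame and at most $2/\lambda$. Split the expectation at $|v\cdot t|=\Lambda|t|$; the part above this level is negligible times $|t|$. This gives $|\hat\pi(t)-1|\le1/2$ for complex $|t|\le\Lambda^{-2}$. In the same way,
$$|\hat\pi(t+\Delta)-\hat\pi(t)|\le\mathbb E_v[\pi(v)|v\cdot\Delta|]\le2\Lambda|\Delta|\quad\text{for real }t,\Delta. \tag{12}$$

*The tangential part.* For $s\in T_b$ with $|s|\le2R$, put
$$a(s)=\varphi_b\big(y_b+s+H_b(s)\big)\,\frac{e^{iw\cdot H_b(s)}}{\hat\pi(H_b(s))},$$
and put $a=0$ elsewhere. By (G2) and typicality, the fraction is holomorphic and $O(1)$ on the complex ball $|s|<8R$. So are the arguments of the relevant factors $\zeta$.

Hence $a(R\,\cdot)$ has compact support, and its derivatives of order $j$ are at most $O(1)^{j+1}(j!)^2$. Write $a(s)=\int\hat a(\xi)e^{i\xi\cdot s}d\xi$. Repeated integration by parts and the support bound give
$$|\hat a(\xi)|\le O(R^d)e^{-c\sqrt{R|\xi|}},\qquad |\hat a(\xi+i\xi')|\le O(R^d)e^{2R|\xi'|}.$$

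On $T_b$, let $\eta=S\mathbf 1_{\{|\xi|\le\Lambda^{-2}\}}$. Gaussian tail bounds show that $\eta(\xi)\le e^{2-\Lambda^4|\xi|^2}$, and that $1-\eta$ is negligible for $|\xi|\le\Lambda^{-2}/2$. Since $R=\Lambda^6$, the integral $\int|\hat a|(1-\eta)$ is negligible.

Write $w'=\omega+\xi+v$, with $\xi\in T_b$ and $v\in T_b^\perp$, and let $\gamma_b$ be the standard Gaussian density on $T_b$. Define
$$F_b(w')=e^{i(w-w')\cdot y_b}\,\frac{\hat a(\xi)\eta(\xi)}{\gamma_b(\omega+\xi)}\,\pi(v),\qquad F=\sum_bF_b .$$
We have $|1/\gamma_b(\omega+\xi+i\xi')|\le O(1)e^{R_0^2+|\xi|^2}$. Together with (6) and the bounds on $\hat a$ and $\eta$, this shows that $e^{iw'\cdot y_b}F_b(w')$ is tame.

*The first bound in (11).* Let $f_b(x)=\mathbb E[F_b(w')e^{iw'\cdot x}]$. For $s\in T_b$ and $t\in T_b^\perp$,
$$f_b(y_b+s+t)=e^{iw\cdot(y_b+s)}a(s)\hat\pi(t)+\text{negligible}.$$
If $|x_i-y_b|\le R_1$, then (4), (12) and typicality give, up to negligible terms,
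$$f_b(x_i)=\varphi_b(x_i-\Delta)e^{iw\cdot(x_i-\Delta)}+O(\Lambda|\Delta|)=\varphi_b(x_i)e^{iw\cdot x_i}+O(\Lambda|\Delta|).$$
For each $i$, the number of such $b$ is $\lesssim1$. For all other $b$, $\varphi_b(x_i)=0$ and $f_b(x_i)$ is negligible by (5). The total error is at most $\Lambda^{O(1)}\varepsilon_0$ plus a negligible term, and hence at most $\varepsilon$.

*The second bound in (11).* By (7), $\pi(v)\le4\chi(\omega+v)/\bar\chi_b(\omega)$. Since $\chi$ is slow and $|\omega|\le R_0$,
$$\mathbb E_v\frac{\pi(v)^2}{\chi(\omega+\xi+v)}\le\frac{4e^{\Lambda^2|\xi|}}{\bar\chi_b(\omega)},\qquad \frac1{\gamma_b(\omega+\xi)}\le O(1)\,\Gamma(\omega)e^{R_0|\xi|+|\xi|^2/2}.$$
The factor $\eta^2$ absorbs both exponentials. Plancherel's identity then gives
$$\mathbb E[|F_b|^2/\chi]\le O(R^d)\,\Gamma(\omega)/\bar\chi_b(\omega).$$
By (7), we may replace $1/\chi$ by the tame function $S(1/\chi)$ at the cost of a factor 2. By (5), the cross term $\mathbb E[F_b\overline{F_{b'}}S(1/\chi)]$ is negligible when $|y_b-y_{b'}|\ge R_1$. Each $b$ has $\lesssim1$ remaining neighbours, and we bound their cross terms by Cauchy–Schwarz. Summing over $b$ proves (11), and hence (10).

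**Step 3: sampling.** Let $\psi_j=\sqrt2\operatorname{Re}(e^{iu_j}\phi_{w_j})$, so that $\hat K=m^{-1}\sum_j\psi_j\psi_j^\top$. Put
$$X_j=\chi_0(w_j)\mathbf 1\{w_j\text{ typical}\}\,\psi_j\psi_j^\top,\qquad K'=\mathbb EX_j .$$
By symmetry, $K'=\mathbb E[\chi_0\mathbf 1_{\rm typical}\phi_w\phi_w^*]$. Since $|\phi_w|=1$ and $e^{-10\Lambda}\le\lambda$, we have $K_\chi+\lambda I\preceq3(K'+\lambda I)$.

By (8) and (10), the matrices $(K'+\lambda I)^{-1/2}X_j(K'+\lambda I)^{-1/2}$ have norm $\lesssim h^{-d}$. Their mean is at most $I$. Thus (T1) gives, with the stated probability,
$$\hat K+\lambda I\succeq\bar X+\lambda I\succeq\tfrac12(K'+\lambda I)\succeq\tfrac16(K_\chi+\lambda I).\qquad\blacksquare$$

### S.3. The Residual on the Manifold

We use local polynomial reproduction, a standard tool of scattered data approximation [21].

Take a maximal 1-separated subset of $M$. At each of its points $y'$, let $\mathcal I$ index the states $x_i^0$ that lie on the graph over the cube $[-1,1]^d\subset T_{y'}$. Let $s_i$ be their coordinates. Let $\mathbf p(s)$ list the orthonormal Legendre polynomials on the cube of degree at most $\kappa$ in each variable, so that $|\mathbf p(s)|^2\le(\kappa+1)^{2d}$.

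By condition (c), (T1) and the scalar Chernoff bound, there is an event $\mathcal E$ of probability at least $1-e^{-2\Lambda}$ on which, for every $y'$,
$$|\mathcal I|=O(nh^d),\qquad W:=\sum_{i\in\mathcal I}\mathbf p(s_i)\mathbf p(s_i)^\top\succeq\frac{nh^d}{2L}I .$$
The sets $\mathcal I$ cover the sample. On $\mathcal E$, any ball of radius $R_1$ therefore contains $\lesssim nh^d$ training points.

**Lemma 2.** Fix data in $\mathcal E$ and a point $y\in M$. Then $\sqrt{Q(y)}\lesssim\varepsilon$ except with probability $e^{-2\Lambda}$ over the features.

*Proof.* Choose $y'$ within distance 1 of $y$, and let $s_0$ be the coordinate of $y$. The weights $c_i=\mathbf p(s_0)^\top W^{-1}\mathbf p(s_i)$ reproduce at $s_0$ every polynomial of degree at most $\kappa$. They satisfy
$$\sum c_i=1,\qquad \sum c_i^2=\mathbf p(s_0)^\top W^{-1}\mathbf p(s_0)\lesssim\frac1{nh^d},\qquad \sum|c_i|\lesssim1 .$$

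The points $y$ and $x_i$, $i\in\mathcal I$, differ from $y'+s+H_{y'}(s)$, at $s=s_0$ and $s=s_i$, by vectors $\Delta$ of length $O(\varepsilon_0)$. Outside a set of $w$ of negligible probability, (3) holds at $y'$, $|\Pi_{y'}w|\le\Lambda$, and $|w\cdot\Delta|\le\Lambda|\Delta|$ for these vectors.

For such $w$, the function $e^{iw\cdot(s+H_{y'}(s))}$ is moderate on the complex polydisc of radius 2. Its Taylor polynomial of degree $\kappa$ thus has negligible error on the cube. It follows that
$$\Big|e^{iw\cdot y}-\sum c_ie^{iw\cdot x_i}\Big|\lesssim\varepsilon .$$
For exceptional $w$, the left side is $\lesssim1$. By Markov's inequality, the fraction of exceptional $w_j$ is at most $\varepsilon^2$, except with negligible probability. Hence $|Z(y)-\sum c_iZ(x_i)|\lesssim\varepsilon$.

Finally, $(I-P)\hat C(I-P)\preceq\lambda I$ gives
$$\Big|(I-P)\sum c_i(Z(x_i)-\bar Z)\Big|^2\le n\lambda\sum c_i^2\lesssim\varepsilon^2.\qquad\blacksquare$$

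### S.4. Proof of Theorem 1

Fix data in $\mathcal E$. By Lemma 2 we may assume that $t=\operatorname{dist}(x,M)>0$. Write $x=y+t\nu$, where $y$ is a nearest point of $M$. The unit vector $\nu$ is orthogonal to $T_y$. Put $\tau=\min(t,1)$, so that
$$\tau/2\le\sqrt{Q_*(x)}\le\tau,\qquad \int_0^t(1+\rho)e^{(\rho^2-t^2)/2}d\rho=O(\tau). \tag{13}$$

For a function $F$, let $\theta(F)$ be the vector with coordinates $\sqrt{2/m}\operatorname{Re}(F(w_j)e^{-iu_j})$. Then $\theta_*:=Z(x)-e^{-t^2/2}Z(y)$ equals $\theta(F_*)$, where
$$F_*(w)=e^{-iw\cdot x}-e^{-t^2/2}e^{-iw\cdot y}=\int_0^te^{(\rho^2-t^2)/2}e^{-iw\cdot(y+\rho\nu)}(\rho-iw\cdot\nu)\,d\rho .$$
We have $\mathbb E|F_*|^2=Q_*(x)$ and $|F_*|\le O(\tau)(1+|w\cdot\nu|)$. We will show that $\theta_*$ is almost orthogonal to the principal subspace.

**Step 1: a correction for curvature and leverage.** Let $\tilde\chi=S\chi_0$, and let $q$ be the Taylor polynomial of degree $\kappa$ of $z\mapsto\nu\cdot H_y(\Pi_yz)$. Put $J=\gamma^{-1}q(i\nabla)(\tilde\chi\gamma)$, and define
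$$U_\rho=\gamma^{-1}\big[\rho+i\partial_\nu-q(i\nabla)\big](\tilde\chi\gamma)=(\rho-iw\cdot\nu)\tilde\chi+i\partial_\nu\tilde\chi-J,$$
$$F(w)=\int_0^te^{(\rho^2-t^2)/2}e^{-iw\cdot(y+\rho\nu)}U_\rho(w)\,d\rho .$$

Almost everywhere, $|\partial_\nu\chi_0|\le\Lambda^2\chi_0\mathbf 1\{\chi_0<1\}$. By (7), (9) and Jensen's inequality,
$$\tilde\chi\le2\chi_0,\qquad |\partial_\nu\tilde\chi|\le2\Lambda^2\chi_0,\qquad \mathbb E(1-\tilde\chi)^4\le\Lambda^{-10},\qquad \mathbb E|\partial_\nu\tilde\chi|^2\le\Lambda^{-6}.$$
For complex tangent vectors $z$ with $|z|\le\Lambda^{-4}/(1+|\Pi_yw|)$, (6) and slowness give $|(\tilde\chi\gamma)(w+z)|=O(\chi_0(w)\gamma(w))$. Cauchy's estimates and (G2) yield
$$|J(w)|\le\chi_0(w)\sum_{j=2}^{\kappa}h^{j-1}\big\{O(\kappa\Lambda^4)(1+|\Pi_yw|)\big\}^j .$$
Thus $|J|\le\chi_0$ when $|\Pi_yw|\le\Lambda$. The $L^2(\gamma)$ norm of $(1+|\Pi_yw|)^j$ is at most $(O(\sqrt j))^j$, so also $\|J\|_2\lesssim h$. By (13), $\|F-F_*\|_2=O(\tau\Lambda^{-2})$.

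Let $F_1$ equal $F$ when $w$ is typical, $|\Pi_yw|\le\Lambda$ and $|w\cdot\nu|\le\Lambda$. Let $F_1=0$ otherwise. The discarded set has probability at most $2e^{-10\Lambda}$. Hence
$$|F_1|\lesssim\tau\chi_0,\qquad \|F_1-F_*\|_2=O(\tau\Lambda^{-2}),\qquad \mathbb E|F-F_1|=O(\tau e^{-5\Lambda}). \tag{14}$$

**Step 2: the corrected function almost vanishes on the data.** Put $k_0(z)=\mathbb E[\tilde\chi(w)e^{iw\cdot z}]$ and $g(z)=\nu\cdot z-q(z)$. Since $q(z-\rho\nu)=q(z)$, integration by parts gives
$$\mathbb E[F(w)e^{iw\cdot x_i}]=g(x_i-y)\int_0^te^{(\rho^2-t^2)/2}k_0(x_i-y-\rho\nu)\,d\rho. \tag{15}$$

Suppose first that $|x_i-y|\le R_1$. By (4) and (G2), $|g(x_i-y)|\lesssim\varepsilon_0$ up to a negligible Taylor remainder. Also $|k_0|\le1$. The number of such points is $\lesssim nh^d$.

Suppose next that $|x_i-y|>R_1$. The point $y+\rho\nu$ is at distance $\rho$ from $M$, and $x_i$ is within distance 1 of $M$. Hence
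$$|x_i-y-\rho\nu|\ge\max\{\rho-1,\ |x_i-y|-\rho\}\ge|x_i-y|/3 .$$
Since $|g(z)|\le(2+|z|)^\kappa$ and $R_1/R=\Lambda^2$, bound (5) shows that (15) is $\tau$ times a negligible quantity.

Combining the two cases with (14) and $\lambda=\varepsilon^2h^d$, we obtain
$$\|\mathbb E[F_1\phi_w]\|_\chi\le\lambda^{-1/2}\,|\mathbb E[F_1\phi_w]|\lesssim\tau\big(\varepsilon_0/\varepsilon+e^{-4\Lambda}\big). \tag{16}$$

**Step 3: projection on the principal subspace.** Let $\mathbf Z$ have rows $Z(x_i)^\top/\sqrt n$. Then $\hat K=\mathbf Z\mathbf Z^\top$ and $\hat C\preceq\mathbf Z^\top\mathbf Z$. The function $s/(s+\lambda)$ is operator monotone, so
$$P\preceq2\hat C(\hat C+\lambda I)^{-1}\preceq2\mathbf Z^\top(\hat K+\lambda I)^{-1}\mathbf Z .$$
On the event of Lemma 1, $|P\theta(F_1)|^2\le12\|\mathbf Z\theta(F_1)\|_\chi^2$. Now
$$\mathbf Z\theta(F_1)=\frac1m\sum_j\sqrt2\operatorname{Re}\big(F_1(w_j)e^{-iu_j}\big)\psi_j$$
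is an average of independent vectors with mean $\operatorname{Re}\mathbb E[F_1\phi_w]$. By (8), (10) and (14), each has $\|\cdot\|_\chi$-norm
$$\lesssim\tau\chi_0\sqrt{\ell+h^{-d}}\lesssim\tau h^{-d/2}.$$
By (T2) and (16),
$$|P\theta(F_1)|\lesssim\tau\big\{\varepsilon_0/\varepsilon+e^{-4\Lambda}+(mh^d)^{-1/2}\big\}.$$
For large $C$, this gives $|P\theta(F_1)|\le\tau\Lambda^{-2}$.

**Step 4: conclusion.** Both $|\theta_*-\theta(F_1)|^2$ and $|\theta_*|^2$ are averages of independent variables of subexponential norm $\lesssim\tau^2$. By (T2) and (14),
$$|\theta_*-\theta(F_1)|=O(\tau\Lambda^{-2}),\qquad \big||\theta_*|^2-Q_*(x)\big|\le\tau^2\Lambda^{-2}.$$
In particular, $|P\theta_*|=O(\tau\Lambda^{-2})$.

Similarly, $|\bar Z|^2$ is an average of variables in $[0,2]$ with mean $n^{-2}\sum_{i,l}k(x_i,x_l)\lesssim h^d$. So (T2) gives $|\bar Z|\le\Lambda^{-2}$.

Apply $I-P$ to the identity
$$Z(x)-\bar Z=\theta_*+e^{-t^2/2}(Z(y)-\bar Z)-(1-e^{-t^2/2})\bar Z .$$
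By Lemma 2,
$$\big|\sqrt{Q(x)}-|\theta_*|\big|\le|P\theta_*|+\sqrt{Q(y)}+\tau|\bar Z|\le O(\tau\Lambda^{-2})+\Lambda^{O(1)}\varepsilon .$$
Together with (13), this is the asserted bound. The total failure probability is $O(e^{-2\Lambda})\le e^{-\Lambda}$.

When $m=\infty$, each average over features equals its expectation. The argument is then deterministic on $\mathcal E$, and this event does not depend on $x$. $\blacksquare$

### S.5. Proof of Theorem 2

We return to the original units. For large $C_1$, the chosen parameters satisfy all conditions of Theorem 1. Moreover, $h\ge\Lambda^{-C}\sqrt\delta\ge r$. The additive error in Theorem 1 equals $r/(\Lambda h)$.

Given the fitted model, the calibration scores and a new normal score are exchangeable. This bounds the false alarm probability by $\alpha$.

Apply Theorem 1 to $x$ and to the $n$ calibration points, which are independent of the fitted model. The total failure probability is at most $(n+1)e^{-\Lambda}\le1/n$. At a calibration point, $\sqrt{Q_*}\le\sigma/h$. Hence $\sqrt{Q_{UCL}}\le2r/(\Lambda h)$.

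At $x$, we have $Q_*\ge1-e^{-r^2/h^2}\ge0.6\,r^2/h^2$. Therefore $\sqrt{Q(x)}\ge r/(2h)>2\sqrt{Q_{UCL}}$. $\blacksquare$

### S.6. Proof of Theorem 3

We perturb a sphere by bumps, as is usual in lower bounds for manifold estimation [14]. Work in $\mathbb R^{d+1}\subset\mathbb R^D$, and put $\rho=r^{1/\beta}$.

Let $f$ be a sum of bumps $a_l\zeta(|v-v_l|^2/\rho^2)$ on $S^d$, with $4\rho$-separated centres $v_l$ and $|a_l|\le2r$. Its $C^\beta$ norm is $O(1)$, and its $C^1$ norm is $O(\sqrt r)$. By the implicit function theorem,
$$M_f=\{(1+f(v))v:v\in S^d\}$$
satisfies Definition 1 with some $L_0(d,\beta)$. Here $\mu$ may be the image of any law on $S^d$ whose density lies between fixed positive constants.

The function $|x|-1-f(x/|x|)$ vanishes on $M_f$ and is 2-Lipschitz near the sphere. A point at radial offset $2r$ from $M_f$ is therefore at distance at least $r$ from it.

**Part 1.** Under the uniform noise-free process on $S^d$, some $v_0\in S^d$ raises an alarm with probability at most $0.1$.

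If $\sigma\ge r$, the same observations arise from the sphere of radius $1+r$ with noise $-rv$. The point $v_0$ is at distance $r$ from that sphere, which is a contradiction.

Next place a single bump of height $2r$ at $v_0$. The alarm probability at $v_0$ must rise to $0.9$. The law of the sample changes by $O(n\rho^d)$ in total variation. Hence $n\ge c\rho^{-d}$.

**Part 2.** Take $N\asymp\rho^{-d}$ bumps of heights $\epsilon_lr$, with independent uniform signs $\epsilon_l$ and no noise. On $S^d$, spread mass $0.9$ uniformly over the caps $\{|v-v_l|\le\rho\}$, and mass $0.1$ uniformly over the whole sphere.

Independently of everything else, draw $v_l'$ uniformly from cap $l$, and put $x_l^\pm=(1\pm r)v_l'$. For a uniformly chosen $l$, the normal point $x_l^{\epsilon_l}$ raises an alarm with probability at most $1/9$. The point $x_l^{-\epsilon_l}$ satisfies $Q>4Q_{UCL}$ with probability at least $0.9$.

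We use the margin through a random projection, in the spirit of [22]. For an independent standard Gaussian vector $w$, consider the half-space
$$\mathcal H=\big\{z:w\cdot(Vz+b)>\tfrac32\sqrt{Q_{UCL}}\big\}.$$
Over $w$, the probability that $Z(x)\in\mathcal H$ is always at most $1/2$. It is below $0.07$ if $Q(x)\le Q_{UCL}$, and above $0.22$ if $Q(x)>4Q_{UCL}$. Therefore
$$\mathbb E\,\frac1N\sum_l\epsilon_l\big[\mathbf 1_{\mathcal H}(Z(x_l^-))-\mathbf 1_{\mathcal H}(Z(x_l^+))\big]\ge0.9\cdot0.22-0.07-\tfrac1{18}>0.07 .$$

The points $Z(x_l^\pm)$ are independent of the signs. Half-spaces of $\mathbb R^m$ have VC dimension $m+1$, so their Rademacher average on any $N$ points is $O(\sqrt{m/N})$ [19, Section 8.3]. The left side is thus $O(\sqrt{m/N})$, and $m\ge cN$. $\blacksquare$

### S.7. Proof of Theorem 4

**Part 1.** For $v,x_i\in S^d$,
$$|(1-r)v-x_i|^2=(1-r)|v-x_i|^2+r^2 .$$
This is at most $|v-x_i|^2$ whenever $|v-x_i|\ge\sqrt r$.

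If $n<c_dr^{-d/2}$ with $c_d$ small, the caps of radius $\sqrt r$ around the training points have total measure at most $0.1$. With probability at least $0.8$, a uniform $v$ is then accepted and lies outside all these caps. Distance-monotonicity forces $(1-r)v$ to be accepted too. Hence some fixed point at distance $r$ from the sphere raises an alarm with probability at most $0.2$.

**Part 2.** The coordinates of $t$ sum to zero, so $w_j\cdot t/h=2\pi(B_{j1}-B_{j2})\in2\pi\mathbb Z$. Thus $Z(x+lt)=Z(x)$ for every integer $l$. If the false alarm probability is at most $0.1$, some point $x$ raises an alarm with probability at most $0.1$. The same then holds for $x+lt$, whose distance from $M$ tends to infinity with $l$. $\blacksquare$
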